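# Lossless Compression in Sublinear Time with Dense Structured Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Mandt and Van den Broeck (2022) compress a $D$-dimensional sample with a balanced structured-decomposable Probabilistic Circuit (PC) $p$ in time $O(\log(D)\cdot|p|)$, where $|p|$ counts edges. We show that a coder can skip most edges of a dense circuit. For every smooth structured-decomposable PC with $n$ units and binary products, we construct a zero-error code whose expected length on every sample is within $\varepsilon D+2$ bits of the ideal. After linear-time preprocessing, and with shared randomness, it encodes and decodes with $O(n/\varepsilon)$ arithmetic operations over a fixed alphabet. For Hidden Chow-Liu Trees with $M$ states and fixed $\varepsilon$, this replaces $DM^2\log D$ by $DM$. For arbitrary structured circuits of width $M$, which can have $DM^3$ edges, we obtain $O(DM^{4/3})$. Both bounds are optimal up to a factor $\log M$ under restricted access to the model. The first is optimal when each emission table is preprocessed separately. The second is optimal under sample-and-query access, with an alphabet of size $O(M^{1/3})$.

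## 1 Introduction

Probabilistic Circuits are attractive entropy models because they supply the conditional probabilities that an arithmetic coder consumes. Liu et al. (2022) computed all of these in $O(\log(D)\cdot|p|)$ time and obtained competitive bitrates with Hidden Chow-Liu Trees (HCLTs). Their bitrates improve with the number $M$ of hidden states, but the circuit grows as $M^2$. Later PCs use thousands of states (Zhang et al., 2023; Liu et al., 2024), so this quadratic term matters far more than the factor $\log D$.

One pass over the circuit looks like the natural limit, since that is the cost of computing the ideal code length $\log 1/p(\mathbf x)$. We show that a coder can come close to this length without computing it. The paper has three contributions.

*A coder that pays for units.* For any smooth structured-decomposable PC with binary products, we encode in time proportional to the number of units divided by $\varepsilon$, at an expected loss of $\varepsilon$ bits per dimension (Thm. 1). The guarantee holds for each sample separately. It requires no mixing, rank or positivity assumption on the parameters, and no initial bits.

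*A coder that also skips product units.* Architectures such as Einsum Networks (Peharz et al., 2020) have $M^2$ products and $M^3$ edges per scope. When they are structured-decomposable, time $O(M^{4/3})$ per variable suffices for fixed $\varepsilon$ (Thm. 2).

*Matching lower bounds.* Neither exponent, $1$ or $4/3$, can be lowered in access models that contain the respective coders (Thms. 3 and 4). These bounds use no complexity assumptions. They do not cover arbitrary preprocessing of the whole circuit.

The results are theoretical. The savings begin when $M$ is large compared with $1/\varepsilon$, so we claim no speedup for the models with $M\le32$ tested by Liu et al.

**Notation** A sample $\mathbf x$ has $D$ symbols from an alphabet of size $A$. Logarithms are binary. The *overhead* of a codeword is its length minus $\log 1/p(\mathbf x)$. For a nonnegative vector or tensor $f$, $\|f\|$ is the sum of its entries. Arithmetic has unit cost, and running times exclude reading or writing the codeword.

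## 2 Compression Does Not Need Accurate Marginals

Arithmetic coding turns any sequence of conditionals $q(x_i\mid x_1,\dots,x_{i-1})$ into a prefix-free code of length at most $\log 1/q(\mathbf x)+2$. Liu et al. take $q=p$, in a variable order chosen from the circuit. A first attempt at a faster coder is to estimate their marginals by sampling edges. The following fact rules this out in the worst case. It uses sample-and-query access (Def. 1) and is proved in Appx. B.1.

**Proposition 1.** *For hidden Markov chains with $M$ states and $D$ binary outputs ($M,D$ even), deciding with error at most $1/3$ whether $p(\mathbf x)>0$ takes $\Omega(DM^2)$ queries. Hence so does approximating $p(\mathbf x)$ within any factor.*

Compression asks for less. The distribution $q$ must be normalized and must not fall far below $p$, but it may greatly overestimate unlikely samples. We therefore ask: *can one-sided estimates be propagated through a circuit without accumulating much excess mass?* Table 1 summarizes the answer.

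**Table 1:** Order of the encoding cost for a fixed overhead of $\varepsilon<1/2$ bits per dimension. The lower bounds hold in the settings of Sec. 5.

| Model | Edges | Liu et al. | This paper | Lower bound |
|---|---|---|---|---|
| Hidden tree with $M$ states | $DM^2$ | $DM^2\log D$ | $DM$ | $DM/\log M$ |
| Dense structured PC of width $M$ | $DM^3$ | $DM^3\log D$ | $DM^{4/3}$ | $DM^{4/3}/\log M$ |

## 3 (De)compression in Time Linear in the Number of Units

We first describe circuits as trees of layers (Sec. 3.1), and then present the coder (Sec. 3.2).

### 3.1 Background: Structured Circuits as Layer Trees

A PC is a directed acyclic graph of univariate input distributions, product units, and sum units with nonnegative weights adding to one. The *scope* of a unit is the set of variables below it. The PC is *smooth* if all children of a sum have the same scope. It is *structured-decomposable* if products split their scopes according to one common tree. Following Liu et al., we take products to be binary and let sums and products alternate. Input units return point and cumulative probabilities in constant time. We write $n$ for the number of units in this form. An HCLT, which is a tree of $M$-state latent variables with one observation attached to each, has $n=O(DM)$.

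Group the units by scope and type, inserting sums with one child where needed. This changes sizes by a constant factor and gives a binary *layer tree* with at most $3D$ inner nodes.

- A leaf holds the input units of one variable, or is *empty* and holds one unit of value $1$.
- An inner node holds a nonnegative tensor $\theta$. Its unit $a$ computes $p_a=\sum_{b,c}\theta(a,b,c)\,p_b\,p_c$, where $b$ and $c$ range over the units of the left and right child.
- The root holds one unit.

We call the three indices *modes* $0,1,2$. A tensor has *level* $s$ if $\sum_{b,c}\theta(a,b,c)=s$ for every $a$, so the tensors of a PC have level $1$. A product layer has one nonzero entry per $a$. A sum layer has an empty right child, so its tensor is a matrix. We write
$$\theta(f,g,h)=\sum_{a,b,c}\theta(a,b,c)f(a)g(b)h(c).$$
A dot in place of an argument leaves that index free.

**Definition 1 (Sample-and-query access).** A *query* to a tensor fixes any subset of its indices. It returns the total weight of the matching entries and, if this is positive, one matching entry drawn in proportion to its weight. Each draw uses fresh randomness that the caller does not see.

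Queries take constant time after preprocessing in $O(|p|)$ expected time and space. It suffices to keep an alias table (Vose, 1991) for every partial assignment of positive weight, indexed by perfect hashing (Fredman et al., 1984). Each entry appears in eight tables.

### 3.2 Coding with One-Sided Estimates

We need a notion of "not too small" that survives sums and products.

**Definition 2 (Cover).** A random variable $Y\ge0$ *covers* a number $y\ge0$ if either $y=0$, or $Y$ is always positive and $\mathbb E[y/Y]\le1$. Vectors are covered coordinatewise.

**Definition 3 (Sketch).** A *sketch from $\theta$ to $\theta^+$ on mode $m$* is a randomized routine that takes nonnegative vectors for the other two modes. Its output covers the contraction of $\theta$ with these vectors. Its mean is at most the corresponding contraction of $\theta^+$.

Exact contraction is a sketch from $\theta$ to $\theta$. For a matrix, a cheaper sketch samples output coordinates and adds one to every count.

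**Lemma 1.** *Let $\theta$ be an $M_0\times M_1\times1$ tensor of level $s$, and let $0<\delta\le1$. On either mode $m\in\{0,1\}$, there is a sketch of cost $O((M_0+M_1)/\delta)$ from $\theta$ to a tensor $\theta^+$ of level $(1+\delta)s$. A query to $\theta^+$ costs $O(1)$ queries to $\theta$.*

The mass that a sketch adds may be large relative to the probability of the symbols seen so far. Our remedy is to let each message cover the mass that later messages will add. Each inner node gets tensors $\theta_0=\theta,\theta_1,\theta_2,\theta_3$ and three sketches:

- $\mathrm{Up}$, from $\theta_0$ to $\theta_1$ on mode $0$;
- $\mathrm{Right}$, from $\theta_1$ to $\theta_2$ on mode $2$;
- $\mathrm{Left}$, from $\theta_2$ to $\theta_3$ on mode $1$.

Alg. 1 calls them in the reverse order, starting at the root with $\mu=1$.

> **Algorithm 1** $\mathrm{Code}(v,\mu)$
>
> **Input:** a node $v$ and a probability vector $\mu$ on its units
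>
> 1. **If** $v$ is empty, **return** $1$.
> 2. **If** $v$ is the leaf of $X_i$, encode or decode $x_i$ under $\sum_a\mu(a)p_a(\cdot)$, and **return** $(p_a(x_i))_a$.
> 3. $\alpha\leftarrow\mathrm{Left}(\mu,\mathbf 1)$; $\ \lambda_1\leftarrow\mathrm{Code}(\text{left child},\alpha/\|\alpha\|)$.
> 4. $\beta\leftarrow\mathrm{Right}(\mu,\lambda_1)$; $\ \lambda_2\leftarrow\mathrm{Code}(\text{right child},\beta/\|\beta\|)$.
> 5. **Return** $\lambda\leftarrow\mathrm{Up}(\lambda_1,\lambda_2)$.

Every sketch uses its own part of a random tape, which is drawn once and stored with the model. The decoder therefore repeats the encoder's computation exactly. Randomness affects the length of the codeword but never its correctness.

**Theorem 1.** *Let $p$ be a smooth structured-decomposable PC with $n$ units and binary products, and let $0<\varepsilon\le1$. After the preprocessing above, Alg. 1 encodes in time $O(n/\varepsilon)$ and decodes in time $O(n/\varepsilon+n\log A)$. Every $\mathbf x$ with $p(\mathbf x)>0$ is recovered exactly, and over the random tape its length $\ell(\mathbf x)$ satisfies*
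$$\mathbb E\,\ell(\mathbf x)\le\log\frac1{p(\mathbf x)}+\varepsilon D+2,\tag{1}$$
$$\Pr\Big[\ell(\mathbf x)>\log\frac1{p(\mathbf x)}+\varepsilon D+2+3z\Big]\le3\cdot2^{-z}\qquad(z\ge0).\tag{2}$$

*Proof outline.* We factor $p(\mathbf x)/q(\mathbf x)$ into three random variables. The first has mean at most one because upward messages cover the true unit values. The second is controlled by the means of the sketches. The third is controlled by conditioning on all upward messages, which do not depend on the downward ones. The full proof is in Appx. A.2.

A few tapes are enough to serve all samples at once.

**Corollary 1.** *Draw $J=\lceil(1+\log A)/\varepsilon\rceil$ tapes, and let the encoder use the best one and send its index. With probability at least $1-2^{-D}$, the resulting deterministic code has overhead at most $4\varepsilon D+8+\lceil\log J\rceil$ on every $\mathbf x$ with $p(\mathbf x)>0$. Encoding is $J$ times slower and decoding is unchanged.*

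*Proof.* Put $z=\varepsilon D+2$ in (2). All tapes fail on a given sample with probability at most $2^{-\varepsilon DJ}\le(2A)^{-D}$. Take a union bound over samples. ∎

**Related work** Exact coding with a hidden Markov model costs $O(DM^2)$ by the forward algorithm. Bits-back coders for such models need posteriors (Townsend & Murray, 2021), or use particles and attain a variational bound whose gap depends on the proposal (Ruan et al., 2021). Low-rank and Monarch layers are faster because they restrict the parameters (Chiu et al., 2021; Zhang et al., 2025). We know of no earlier encoder that guarantees (1) for arbitrary parameters, after linear preprocessing, without a full pass.

Sampling messages is an established idea. See Cohen & Lewis (1999) for nonnegative matrix products, Koller & Fratkina (1998) for smoothed particle approximations, and especially Noorshams & Wainwright (2013), whose stochastic belief propagation costs $O(M)$ per edge and iteration. The last work bounds the error of the messages. We instead bound code length, uniformly over models and samples. The add-one inequality we use is the standard exchangeability analysis of Laplace's estimator (see Mourtada & Gaïffas, 2022).

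## 4 Scaling to Circuits with Many Product Units

The *width* of a PC is the size of its largest sum or input layer. At width $M$ a product layer may have $M^2$ units, so Thm. 1 gives only $O(DM^2/\varepsilon)$.

To do better, we merge each product layer into the sum layer above it and sketch the resulting three-way tensor. Sampling can be steered by one input vector, while the other enters as an importance weight. This works whenever one of the two coordinates is small. Pairs of large coordinates are few enough to list. The split is in the spirit of the degree thresholds of Alon et al. (1997).

**Lemma 2.** *Let $\theta$ have level $s$ and modes of size at most $M$, and let $0<\delta\le1$. On any mode, there is a sketch of cost $O(M^{4/3}\delta^{-2/3}+M/\delta)$ from $\theta$ to a tensor $\theta^+$ of level $(1+\delta)s$. A query to $\theta^+$ costs $O(1)$ queries to $\theta$.*

**Theorem 2.** *For every smooth structured-decomposable PC of width $M$ and $0<\varepsilon\le1$, the correctness and length guarantees of Thm. 1 hold with encoding time*
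$$O\big(DM^{4/3}\varepsilon^{-2/3}+DM/\varepsilon\big).$$
*Decoding takes an additional $O(DM\log A)$ time. The merged tensors are used only through sample-and-query access.*

Both statements are proved in Appx. A.3. Corollary 1 applies to this coder as well.

## 5 Limits on Further Speedups

A lower bound must restrict preprocessing in some way, since a table of all codewords makes encoding trivial. We restrict only the encoder's access to the parameters. Its computation is free, and the decoder may know everything. We require that the code be prefix-free for every circuit and every outcome of all randomness.

Call an encoder for hidden trees *local* if it knows the tree and all transition matrices, but learns about the emissions only by reading $D$ separate data structures. The $i$th structure is an arbitrary function, of any size, of the transitions and the emission table of $X_i$. The encoder of Liu et al. and that of Thm. 1 are both local.

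In the next two theorems, expectations are over a random circuit $p$, a sample $\mathbf x\sim p$, and the randomness of the encoder and its queries.

**Theorem 3.** *For every $0<\varepsilon<1$ there are $c,C>0$ with the following property. For $M\ge C$ and $D\ge C\log M$, there is a distribution over hidden chains with $M$ states and $D$ binary outputs on which every local encoder with expected overhead at most $\varepsilon D$ reads at least $cDM/\log M$ bits in expectation.*

**Theorem 4.** *For every $0<\varepsilon<1/2$ there are $c,C>0$ with the following property. For every cube $M=s^3\ge C$ and $D\ge C\log M$, there is a distribution over smooth structured-decomposable PCs of width $2M$, with alphabet size $2s$ and fixed structure and input units, on which every sample-and-query encoder with expected overhead at most $\varepsilon D$ makes at least $cDM^{4/3}/\log M$ queries to the merged tensors in expectation.*

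*Proof outline.* In both families, each block of $O(\log M)$ variables is a noisy observation of one of $M$ random rows of signs. The encoder gains almost nothing unless it asks $\Omega(M)$ questions about the signs of a typical block. In the second family, the relevant signs are hidden inside tensors so that exposing one takes $\Omega(M^{1/3})$ queries on average. The full proofs are in Appx. B.2–B.4.

When $s$ is a power of two, writing symbols in binary extends Thm. 4 to binary data. The overhead threshold becomes $\Omega(1/\log M)$ bits per dimension, and the bound loses another factor $\log M$.

The access restrictions are essential for these particular families. An index spanning a whole block can help on the first. Merging identical input units makes the second easy. The theorems thus show that lower exponents would require preprocessing of a different kind.

**Related work** Our basic game is a variant of the hide-and-seek problem of Shamir (2014). We need a version over many blocks, with relative entropy taken in the direction that governs code length. Backurs & Tzamos (2017) give conditional quadratic lower bounds for Viterbi decoding. Those concern exact optimization and do not apply to compression.

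## 6 Conclusions

At a small fixed loss in bitrate, the cost of compression with a structured PC is bounded by its number of units, however many edges it has. This gives exponent $1$ in the number of states for HCLTs, and a further argument gives exponent $4/3$ in the width for general structured circuits. Both exponents are optimal in the access models studied here. The best dependence on $\varepsilon$, and the power of unrestricted near-linear preprocessing, remain open.

## References

- N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.
- A. Backurs, C. Tzamos. Improving Viterbi is hard: better runtimes imply faster clique algorithms. *ICML*, 2017.
- J. Chiu, Y. Deng, A. Rush. Low-rank constraints for fast inference in structured models. *NeurIPS*, 2021.
- E. Cohen, D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *J. Algorithms*, 1999.
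- M. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with O(1) worst case access time. *J. ACM*, 1984.
- D. Koller, R. Fratkina. Using learning for approximation in stochastic processes. *ICML*, 1998.
- A. Liu, S. Mandt, G. Van den Broeck. Lossless compression with probabilistic circuits. *ICLR*, 2022. arXiv:2111.11632.
- A. Liu, K. Ahmed, G. Van den Broeck. Scaling tractable probabilistic circuits: a systems perspective. *ICML*, 2024.
- J. Mourtada, S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.
- N. Noorshams, M. Wainwright. Stochastic belief propagation: a low-complexity alternative to the sum-product algorithm. *IEEE Trans. Inf. Theory*, 2013.
- R. Peharz et al. Einsum networks: fast and scalable learning of tractable probabilistic circuits. *ICML*, 2020.
- Y. Ruan et al. Improving lossless compression rates via Monte Carlo bits-back coding. *ICML*, 2021.
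- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- J. Townsend, I. Murray. Lossless compression with state space models using bits back coding. arXiv:2103.10150, 2021.
- M. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Software Eng.*, 1991.
- H. Zhang, M. Dang, N. Peng, G. Van den Broeck. Tractable control for autoregressive language generation. *ICML*, 2023.
- H. Zhang et al. Scaling probabilistic circuits via Monarch matrices. *ICML*, 2025.

# Supplementary Material

## A Algorithm Details and Proofs

### A.1 Covers and the Proof of Lemma 1

**Lemma 3.**

1. *If each $Y_i$ covers $y_i$ and $c_i\ge0$, then $\sum_i c_iY_i$ covers $\sum_i c_iy_i$.*
2. *If independent $Y,Y'$ cover $y,y'$, then $YY'$ covers $yy'$.*
3. *If $Y$ covers $y$, and $Z$ covers $Y$ conditionally on information that determines $Y$, then $Z$ covers $y$.*
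4. *If $W_1,\dots,W_N\in[0,B]$ are i.i.d. with mean $y$, then $Y=(B+\sum_iW_i)/(N+1)$ covers $y$, and $\mathbb EY\le y+B/N$.*

*Proof.* For (1), discard terms with $c_iy_i=0$ and put $w_i=c_iy_i/\sum_jc_jy_j$. Convexity gives $1/\sum_iw_i(Y_i/y_i)\le\sum_iw_i\,y_i/Y_i$. Now take expectations. Parts (2) and (3) follow from independence and the tower rule.

For (4), let $W_0$ be one more independent copy. With $0/0=0$, symmetry gives
$$\mathbb E\frac yY=(N+1)\,\mathbb E\frac{W_0}{B+\sum_{i\ge1}W_i}\le(N+1)\,\mathbb E\frac{W_0}{\sum_{i\ge0}W_i}\le1.$$
The bound on the mean is immediate. ∎

Let $\mathrm{Avg}_m\theta$ replace each entry of $\theta$ by its average along mode $m$. If $\theta$ has level $s$, so does $\mathrm{Avg}_m\theta$. To query it, query $\theta$ with index $m$ left free. If that index was fixed, restore its value and divide the total by the size of the mode. Otherwise redraw it uniformly. To query a sum of tensors, query each summand and choose among the samples in proportion to the totals.

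*Proof of Lemma 1.* Let $y$ be the exact contraction. One query per input coordinate gives that coordinate's contribution to $\|y\|$. If $\|y\|=0$, output zero. Otherwise build an alias table on these contributions. Drawing an input coordinate from it and querying that coordinate yields a sample from $y/\|y\|$.

Take $N=\lceil M_m/\delta\rceil$ samples. For each output coordinate $j$, apply Lemma 3(4) with $B=\|y\|$ and $W_i=\|y\|\cdot\mathbb 1[\text{sample }i\text{ equals }j]$. The result covers $y(j)$ and has mean at most $y(j)+\delta\|y\|/M_m$. So we may take $\theta^+=\theta+\delta\,\mathrm{Avg}_m\theta$. ∎

### A.2 Proof of Theorem 1

**Choice of sketches and running time** Put $\delta=\varepsilon/13$. At product layers, use exact contractions, whose cost is linear in the sizes of the three layers involved. At sum layers, use Lemma 1 for Up and Left, and let Right be exact, so that $\theta_2=\theta_1$. This last contraction never has to be computed, because $\beta$ is a scalar and $\beta/\|\beta\|=1$. In both cases $\theta_3$ has level at most $(1+\delta)^3$.

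The inner nodes cost $O(n/\delta)$ in total. At a leaf, the encoder evaluates two cumulative probabilities of a mixture. The decoder evaluates $O(\log A)$ of them by binary search.

**Correctness** Since $p(\mathbf x)>0$, we can select one unit per node so that all the selected tensor entries and input probabilities are positive. By Def. 2, every upward message is then positive at the selected unit, and in turn so are $\mu$, $\alpha$ and $\beta$. Thus all coding probabilities, normalizers and denominators below are positive. The distribution in line 2 depends only on the tape and on symbols already coded, so decoding is exact.

**A factorization of the overhead** Let $q_v$ be the product of the coding probabilities used below $v$. Put $R_v=\langle\mu,\lambda\rangle/q_v$, where $\mu$ and $\lambda$ are the input and output of the call at $v$. At leaves $R_v=1$. At an inner node whose children are numbered $1$ and $2$,
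$$q_v=\frac{\langle\alpha,\lambda_1\rangle}{\|\alpha\|R_1}\cdot\frac{\langle\beta,\lambda_2\rangle}{\|\beta\|R_2}.$$
Hence $R_v=R_1R_2\,G_vH_v$, where
$$G_v=\|\alpha\|\cdot\frac{\|\beta\|}{\theta_2(\mu,\lambda_1,\mathbf 1)}\cdot\frac{\langle\mu,\lambda\rangle}{\theta_1(\mu,\lambda_1,\lambda_2)},\qquad H_v=\frac{\theta_2(\mu,\lambda_1,\mathbf 1)}{\langle\alpha,\lambda_1\rangle}\cdot\frac{\theta_1(\mu,\lambda_1,\lambda_2)}{\langle\beta,\lambda_2\rangle}.$$
At the root $\mu=1$, so
$$\frac{p(\mathbf x)}{q(\mathbf x)}=FGH,\qquad F=\frac{p(\mathbf x)}{\lambda_{\rm root}},\quad G=\prod_vG_v,\quad H=\prod_vH_v.$$

**The factor $F$** The vector returned at $v$ depends only on $\mathbf x$ and the randomness of the Up calls in the subtree of $v$. In particular, $\lambda_1$ and $\lambda_2$ are independent. Suppose they cover the true values of the children's units. By Lemma 3(1,2), $\theta(\cdot,\lambda_1,\lambda_2)$ covers $(p_a(\mathbf x))_a$. By Lemma 3(3), so does $\lambda$. Induction gives $\mathbb EF\le1$.

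**The factor $G$** Reveal the randomness of all sketches in execution order. The three factors of $G_v$ are determined by its Left, Right and Up calls, respectively, and each denominator is known before the call. By Def. 3, their conditional means are at most $\theta_3(\mu,\mathbf 1,\mathbf 1)\le(1+\delta)^3$, $1$ and $1$. There are at most $3D$ inner nodes, so
$$\mathbb EG\le(1+\delta)^{9D}\le2^{\varepsilon D}.$$

**The factor $H$** First condition on the randomness of all Up calls. This fixes every $\lambda$. Then reveal the randomness of the Left and Right calls in execution order. At a Left call, $\mu$ and $\lambda_1$ are fixed, so $\langle\alpha,\lambda_1\rangle$ covers $\theta_2(\mu,\lambda_1,\mathbf 1)$ by Lemma 3(1). Likewise, at a Right call, $\langle\beta,\lambda_2\rangle$ covers $\theta_1(\mu,\lambda_1,\lambda_2)$. Every factor of $H$ has conditional mean at most one, so $\mathbb EH\le1$.

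**Conclusion** We have $\ell(\mathbf x)\le\log1/p(\mathbf x)+\log F+\log G+\log H+2$. Applying Jensen's inequality to each of $F,G,H$ gives (1). Applying Markov's inequality to each gives (2). ∎

### A.3 Proofs of Lemma 2 and Theorem 2

Let $T=\theta/\|\theta\|$, and let $\omega_i$ be its marginal on mode $i$. Let $\bar\omega_i$ be the average of $\omega_i$ and the uniform distribution. Then $\omega_i\le2\bar\omega_i$ and $\bar\omega_i\ge1/(2M)$. For output mode $m$, define
$$\theta^+=\theta+\frac\delta2\,\mathrm{Avg}_m\theta+\frac\delta2\,\|\theta\|\;\bar\omega_0\otimes\bar\omega_1\otimes\bar\omega_2.$$
Since $\theta$ has level $s$, $\bar\omega_0$ is uniform, so $\theta^+$ has level $(1+\delta)s$. Each $\bar\omega_i$ can be evaluated and sampled with $O(1)$ queries. Hence a query to $\theta^+$ costs $O(1)$ queries to $\theta$.

The rest of the argument is symmetric in the modes, so take $m=2$. If either input vector is zero, output zero. Otherwise rescale the inputs so that $\langle\bar\omega_0,f\rangle=\langle\bar\omega_1,g\rangle=1$. We must cover $y=T(f,g,\cdot)$ by a vector whose mean at $c$ is at most
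$$y(c)+\frac\delta2\bar\omega_2(c)+\frac\delta2\cdot\frac{\|y\|}{M}.\tag{3}$$
This suffices because the output mode has size at most $M$. Fix $\tau\ge1$ and split the sum $y(c)=\sum_{a,b}T(a,b,c)f(a)g(b)$ into three parts.

**Terms with $g(b)\le\tau$** Let $Z=\langle\omega_0,f\rangle\le2$. If $Z=0$, this part is zero. Otherwise draw $a$ with probability $\omega_0(a)f(a)/Z$, and then draw $(b,c')$ by a query that fixes $a$. The variable
$$W(c)=Z\,g(b)\,\mathbb 1[g(b)\le\tau,\ c'=c]$$
lies in $[0,2\tau]$, and its mean is this part of $y(c)$. Apply Lemma 3(4) with $N=\lceil16M\tau/\delta\rceil$. The bias is at most $\delta/(8M)\le\delta\bar\omega_2(c)/4$.

**Terms with $g(b)>\tau$ and $f(a)\le\tau$** Exchange the roles of the two inputs, and use the indicator of these terms. The cost and bias are the same.

**Terms with $f(a)>\tau$ and $g(b)>\tau$** Each input has at most $2M/\tau$ coordinates above $\tau$. Query the total weight of every such pair $(a,b)$. This gives the total mass $Z'\le\|y\|$ of this part. If $Z'>0$, we can sample $c$ from this part by drawing a pair in proportion to its contribution and querying it. Apply Lemma 3(4) with $B=Z'$ and $N=\lceil2M/\delta\rceil$. The bias is at most $\delta\|y\|/(2M)$.

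The sum of the three estimates covers $y$ by Lemma 3(1), and it satisfies (3). Each sample updates one coordinate, so the cost is $O(M\tau/\delta+M^2/\tau^2)$. Choosing $\tau=\max\{1,(M\delta)^{1/3}\}$ proves Lemma 2.

For Thm. 2, merge each product layer into the sum layer above it. The merged tensors have level one, modes of size at most $M$, and $O(|p|)$ nonzero entries in total. Apply Lemma 2 three times at each inner node to obtain $\theta_1,\theta_2,\theta_3$. The correctness and length analysis of Appx. A.2 applies unchanged. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 1

The states are pairs $(e,a)\in\{0,1\}\times[M/2]$, and a state emits $e$. Split the chain into $D/2$ independent pairs of positions. The first state of a pair is uniform. The transition from $(e,a)$ to $(e',b)$ has weight $2/M$ if $e\ne e'$, and zero otherwise.

To *mark* a pair, choose one of the $M^2/4$ cells $(a,b)$ uniformly. Add $\kappa$ to its two entries with $e=e'$, and subtract $\kappa$ from its other two. Row and column totals do not change. The all-zero sample has positive probability exactly when every pair is marked.

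Consider an algorithm making at most $T$ queries. For queries that do not fix both states, replace the sampled entry by a sample from the unmarked matrix. For small enough $\kappa>0$, this changes any output probability by at most $0.01$. The algorithm now learns about marks only by testing cells.

Suppose all pairs are marked. Until half the cells of a pair have been tested, a new test finds its mark with probability at most $8/M^2$. At most $8T/M^2$ pairs have half their cells tested. So at most $16T/M^2$ marks are found in expectation. Removing the mark of a uniformly random pair therefore changes the run with probability at most $32T/(DM^2)$. This must be at least $1/3-0.02$. ∎

### B.2 The Hidden-Row Game

There are $r$ blocks of $t$ columns. Column $i$ contains independent uniform signs $\sigma_{i,u}$ for $u\in[M]$. Each block $j$ has an independent uniform index $U_j\in[M]$. Fix $0<\rho<1$.

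Under the *planted* law $P$, each column $i$ of block $j$ independently produces a sign $y_i$ that equals $\sigma_{i,U_j}$ with probability $(1+\rho)/2$. Under the *null* law $P_0$, the vector $\mathbf y$ is uniform and independent of everything else. A randomized player sees $\mathbf y$ and asks adaptive yes/no questions, each about a single column. Its *view* consists of $\mathbf y$, its coins and the answers.

**Lemma 4.** *If the player asks $T$ questions in expectation under $P$, then the relative entropy of its view under $P$ with respect to $P_0$ is at most*
$$\frac{6rt}{(1-\rho)^2}\sqrt{\frac{T}{rM}}\quad\text{bits}.$$

*Proof.* Append $\mathbf U$ to the view, which can only increase relative entropy. The pair $(\mathbf y,\mathbf U)$ is uniform under both laws. Given this pair, the columns are independent. Under $P$, column $i$ of block $j$ has density $1+\rho y_i\sigma_{i,U_j}$ with respect to the uniform law $\nu$.

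The answers confine each column $i$ to a set $S_i$. Let $b_{i,u}$ be the mean of $\sigma_{i,u}$ under $\nu(\cdot\mid S_i)$. The likelihood ratio of the extended view is $\prod_jL_j$, where
$$L_j=\prod_{i\in\text{block }j}(1+\rho y_ib_{i,U_j}).$$
It remains to bound $\sum_j\mathbb E_P\ln L_j$.

**Stopping** Fix a block $j$ and a number $\eta>0$. Stop the player just before its number of questions about block $j$ would exceed $\eta M$. Let $L'$ be the value of $L_j$ at that point, or at the end if it is never stopped. Let $T_j$ be the expected number of questions about block $j$ under $P$. The player is stopped with probability at most $T_j/(\eta M)$, and always $\ln L_j-\ln L'\le2t/(1-\rho)$. Thus
$$\mathbb E_P\ln L_j\le\mathbb E_P\ln L'+\frac{2t}{1-\rho}\cdot\frac{T_j}{\eta M}.\tag{4}$$

**The reverse divergence** Let $Q$ be the law in which block $j$ is null and all other blocks are planted. On stopped views, $dP/dQ=L'$. In this paragraph $S_i$ and $b_{i,u}$ refer to the stopped view, and $i$ ranges over block $j$. Three facts hold under $Q$.

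- We have $\mathbb E[y_ib_{i,U_j}]=0$, since $b_{i,u}$ is the conditional mean of $\sigma_{i,u}$.
- The index $U_j$ is independent of the $b_{i,u}$.
- Each question about block $j$ raises $\sum_i\ln(1/\nu(S_i))$ by at most $\ln2$ in conditional expectation. So this sum has mean at most $\eta M$.

Pinsker's inequality and subadditivity of entropy give $\frac12\sum_ub_{i,u}^2\le\ln(1/\nu(S_i))$. Also $-\ln(1+z)\le-z+z^2/(2(1-\rho)^2)$ for $|z|\le\rho$. Therefore
$$\mathbb E_Q[-\ln L']\le\frac1{(1-\rho)^2M}\sum_i\mathbb E_Q\Big[\frac12\sum_ub_{i,u}^2\Big]\le\frac\eta{(1-\rho)^2}.$$

**Changing direction** For all $L>0$,
$$L\ln L-L+1\le(1+\max\{\ln L,0\})\,(L-1-\ln L).$$
For $L\le1$ this is the inequality $\ln L\le2(L-1)/(L+1)$. For $L=e^z\ge1$, the right side minus the left equals $2(e^z-1-z-z^2/2)\ge0$. Since $\ln L'\le t$ and $\mathbb E_QL'=1$, we obtain
$$\mathbb E_P\ln L'\le(1+t)\,\mathbb E_Q[-\ln L']\le\frac{2t\eta}{(1-\rho)^2}.$$

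Insert this in (4) and sum over blocks. The total is at most $2rt(1-\rho)^{-2}\big(\eta+T/(\eta rM)\big)$ nats. Taking $\eta=\sqrt{T/(rM)}$ and converting to bits proves the lemma. ∎

### B.3 Proof of Theorem 3

**Construction** Choose $0<\gamma<1/3$ with $(1-\gamma)(1-3\gamma)>\varepsilon$. Choose $\rho<1$ so that the binary entropy of $(1-\rho)/2$ is at most $\gamma$. Put $t=\lceil\gamma^{-1}\log M\rceil$ and $r=\lfloor D/t\rfloor$. For large $C$ we have $rt\ge(1-\gamma)D$.

The hidden state is drawn uniformly at the start of each block and copied within it. At position $i$, state $u$ emits $y\in\{\pm1\}$ with probability $(1+\rho y\sigma_{i,u})/2$. Leftover variables are independent and uniform.

Drawing the signs and then $\mathbf x\sim p$ gives the planted law. Drawing $\mathbf x$ uniformly gives the null law. Each bit read by a local encoder answers a question about one column, so the encoder is a player. Let $T$ be its expected number of questions.

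**From relative entropy to length** Every sample has positive probability, so Kraft's inequality gives $\mathbb E_{P_0}2^{D\log A-\ell}\le1$. The length $\ell$ is a function of the view. The variational formula for relative entropy then bounds $\mathbb E_P[D\log A-\ell]$ by the quantity in Lemma 4.

On the other hand, conditioning on $\mathbf U$ gives
$$\mathbb E_P\log\frac1{p(\mathbf x)}\le r\log M+D\log A-rt(1-\gamma).$$
Since $\log M\le\gamma t$, the expected overhead is at least
$$rt\left(1-2\gamma-\frac6{(1-\rho)^2}\sqrt{\frac T{rM}}\right).\tag{5}$$
If the overhead is at most $\varepsilon D$, the last term in the parentheses must exceed $\gamma$. Hence $T=\Omega(rM)=\Omega(DM/\log M)$. ∎

### B.4 Proof of Theorem 4

**Construction** Choose $0<\gamma<1/3$ with $(1-\gamma)(1-3\gamma)>2\varepsilon$, and choose $\rho$ and $t$ as before. Put $r=\lfloor D/(2t)\rfloor$, so that $rt\ge(1-\gamma)D/2$ for large $C$. Blocks are independent, and leftover variables are uniform. Each block is a uniform mixture over $u\in[M]$ of a product of $t$ *gadgets*.

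A gadget has two variables with alphabet $[s]\times\{\pm1\}$. Each variable has $2M$ input units $(k,i,e)\in[s]\times[s^2]\times\{\pm1\}$, and unit $(k,i,e)$ always emits $(k,e)$.

Independently for each gadget and each pair $(k,l)\in[s]^2$, draw two uniform bijections $\Phi_{kl},\Psi_{kl}:[M]\to[s^2]\times[s]$ and $M$ uniform signs $\sigma_{ukl}$. The tensor of the gadget is
$$\theta\big(u,(k,i,e),(l,j,e')\big)=\frac{1+\rho\,\sigma_{ukl}\,ee'}{4s^2}$$
when $i$ and $j$ are the first coordinates of $\Phi_{kl}(u)$ and $\Psi_{kl}(u)$, and is zero otherwise. It has level one. We call the four entries belonging to $(u,k,l)$ a *link*. All other layers are fixed.

Given $u$, a gadget emits independent uniform $k$, $l$ and $e$, and the product $y=ee'$ equals $\sigma_{ukl}$ with probability $(1+\rho)/2$. Call the $M$ links of the observed pair $(k,l)$ *relevant*. Their signs form one column of the hidden-row game. The observed $k,l,e$, all other signs, and all bijections are independent of the game, so a player can draw them as coins. The planted and null laws again correspond to $\mathbf x\sim p$ and to uniform $\mathbf x$.

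**Simulating a query** Write $\Phi,\Psi$ for the bijections of a gadget's observed pair. We simulate the encoder while consulting them only through *tests* of the form "is $(\Phi(u),\Psi(u))=(\phi,\psi)$?" When a test succeeds, we ask for the sign of that link. Tests are never repeated. Queries that cannot match a relevant link are answered directly. The others fall into three cases.

1. *The left and right indices are both fixed.* At most $Ms^2=M^2/s$ triples $(u,\phi,\psi)$ are consistent with them. Test all of these and answer exactly.
2. *The index $u$ and exactly one other index are fixed.* Test the $sM\le M^2/s$ consistent triples and answer exactly.
3. *At most one index is fixed.* The total weight is a known constant, and all matching links contribute equally. The pair $(k,l)$ of the sampled link is uniform over at least $s$ values, so draw it first. With probability at most $1/s$ it is the observed pair. In that case draw a uniform allowed value of $\phi$ if the left index is fixed, of $\psi$ if the right index is fixed, and of $u$ otherwise. Test all $M^2$ triples with that value. This finds a uniform matching relevant link, whose sign lets us finish the sample.

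The simulation has exactly the right distribution under both laws. If the encoder makes $T_0$ queries in expectation under $P$, the number $N$ of tests satisfies $\mathbb EN\le T_0M^2/s$.

**Few tests succeed** Fix everything except the bijections of the observed pairs, which remain independent and uniform. Suppose we prescribe the times of the first $K$ successes. This determines the run up to the last of these times, and so names $K$ distinct tests. Since $M(M-1)\cdots(M-h+1)\ge(M/\mathrm e)^h$ for $h\le M$, all of them succeed with probability at most $(\mathrm e/M)^{2K}$. Hence the first $N_0$ tests contain at least $K$ successes with probability at most
$$\binom{N_0}K\Big(\frac{\mathrm e}M\Big)^{2K}\le\Big(\frac{\mathrm e^3N_0}{KM^2}\Big)^K.$$
This is at most $2^{-K}$ when $N_0\le KM^2/41$. The expected number $T$ of successes therefore satisfies
$$T\le\sum_{K\ge1}\Big(\Pr\big[N>KM^2/41\big]+2^{-K}\Big)\le\frac{41\,\mathbb EN}{M^2}+1\le\frac{41T_0}s+1.$$

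**Conclusion** The simulator is a player that asks one question per success. The derivation of (5) applies with $A=2s$, so overhead at most $\varepsilon D$ forces $T=\Omega(rM)$. For large $M$ it follows that
$$T_0=\Omega(rMs)=\Omega\big(DM^{4/3}/\log M\big).\qquad∎$$
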